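# Distributed Ridge Spectral Sparsification at Optimal and Near-Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian-regularized learning can be run on a ridge spectral sparsifier in place of the full graph. Calandriello, Koutis, Lazaric and Valko build such sparsifiers along an arbitrary merge tree, passing $O(d\log n/\varepsilon^2)$ edges per node, where $d$ is the effective dimension. We improve this bound, given $d$ as an input. For $\varepsilon\le\log^{-5}n$ we pass $O(d/\varepsilon^2)$ edges, which is optimal, using $\widetilde O(m/\varepsilon^2)$ total work. For every $\varepsilon$, provided $d\ge\log^3 n$, we pass $O(d(\log\log n)^4/\varepsilon^2)$ edges, using polynomial work. Neither bound depends on the depth of the tree or on the edge weights. In its range, the first result also removes the $\mathrm{poly}(\log\log n)$ overhead of the best known single-pass streaming sparsifier.

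## 1 Introduction

Laplacian smoothing, graph semi-supervised learning and spectral clustering access a graph only through its Laplacian. When a graph with $n$ nodes has too many edges $m$ for one machine, we can split the edges, sparsify each part, and repeatedly merge and resparsify the results. Memory and communication are then governed by the size of the *intermediate* sparsifiers. Three approaches control this size.

*Resampling.* Edges can be sampled by effective resistance (Spielman & Srivastava, 2011) and resampled as the graph grows (Kelner & Levin, 2013). The errors form a martingale and do not accumulate (Kyng et al., 2017). The DiSRe algorithm of Calandriello et al. (2018) extends this to any merge tree and replaces $n$ by an effective dimension $d$. It keeps $O(d\log n/\varepsilon^2)$ edges, and the logarithm is inherent in independent sampling.

*Linear-size sparsifiers.* Offline, $O(n/\varepsilon^2)$ edges suffice (Batson et al., 2012), and so do $O(d/\varepsilon^2)$ in the ridge setting (Cohen, Nelson & Woodruff, 2016). Applied at each level of a tree of depth $D$, these constructions need accuracy $\varepsilon/D$, which costs a factor $D^2$. Applied only at the root, they save no communication.

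*Streaming.* When the tree is a path, online sampling shortens the input enough for merge-and-reduce to have small depth. Cohen-Addad et al. (2025) store $n\varepsilon^{-2}\,\mathrm{poly}(\log\log n)$ edges in this way, for polynomially bounded weights. To our knowledge this is the best streaming bound. It needs each edge to be compared with all earlier ones, which a general tree does not allow.

**Contribution.** We give two resparsification routines that work on any merge tree. CALIBRATE keeps $O(d/\varepsilon^2)$ edges once $\varepsilon$ is below an inverse polylogarithm. We know of no earlier algorithm, even for streams, that attains this size in a nontrivial range of $\varepsilon$. BALANCE covers the remaining accuracies and replaces the factor $\log n$ by $(\log\log n)^4$.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the PSD order, and $\circ$ for the entrywise product. Running times count operations on real numbers. For a failure probability $\delta$, let $\ell=\lceil\log_2(mn/\delta)\rceil$.

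### 2.1 Graphs and graph Laplacian

Let $G$ be an undirected graph with weights $a_e>0$. For $e=\{i,j\}$, let $\partial_e=\chi_i-\chi_j$ be the difference of the node indicators, and let $b_e=\sqrt{a_e}\,\partial_e$. The Laplacian is $L_G=\sum_e b_eb_e^\top$. A reweighted subgraph $H$ is a set of edges with multipliers $w_e>0$. For $S\subseteq H$ we put $L_S=\sum_{e\in S}w_eb_eb_e^\top$. The *leverage* of $e$ with respect to $X\succ0$ is $w_eb_e^\top X^{-1}b_e$.

### 2.2 Merge trees

A merge tree is a binary tree, fixed in advance, whose leaves partition the edges of $G$ into nonempty sets. For a tree node $\nu$, the graph $G_\nu$ is the union of the leaves below $\nu$.

## 3 Distributed Spectral Sparsification

### 3.1 $(\varepsilon,\gamma)$-spectral sparsifiers

**Definition 1** (Calandriello et al., 2018). A reweighted subgraph $H$ is an $(\varepsilon,\gamma)$-sparsifier of $G$ if
$$-\varepsilon(L_G+\gamma I)\preceq L_H-L_G\preceq\varepsilon(L_G+\gamma I).$$
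The effective dimension of $G$ is $d_{\rm eff}(\gamma)=\operatorname{Tr}L_G(L_G+\gamma I)^{-1}$.

We take $\gamma>0$ and assume that an integer $d\ge d_{\rm eff}(\gamma)$ is given. Ordinary sparsifiers are covered by $d=n$ and $\gamma\le\min_e a_e/n^2$. This $\gamma$ is below every nonzero Laplacian eigenvalue of every subgraph, so the error is multiplicative and at most $2\varepsilon$.

The following standard argument sets the target size.

**Proposition 1.** *For $d\ge6$ and $\varepsilon\le1/2$, there is a graph with $d_{\rm eff}(\gamma)\le d$ whose $(\varepsilon,\gamma)$-sparsifiers all have $\Omega(\min\{d/\varepsilon^2,d^2\})$ edges.*

*Proof.* Scale so that $\gamma=1$ and take a unit clique on $d$ nodes. Then $\|L_H-L_G\|\le\varepsilon(d+1)$, and taking traces gives $\sum_e w_e\ge d^2/8$. If $H$ has $N\le d^2/16$ edges, then
$$(d^2/16)^2/N\le\sum_{e\in H}(w_e-1)^2\le\|L_H-L_G\|_F^2\le\varepsilon^2d(d+1)^2.\qquad\square$$

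As in Cohen, Musco & Musco (2017), we choose local ridge parameters from the tail of the spectrum. For a PSD matrix $X$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let
$$\operatorname{tail}(X)=\frac1d\sum_{i>2d}\lambda_i .$$

### 3.2 The algorithm

**The structure.** A leaf starts from its own edges with $w_e=1$. An internal node starts from the union of its children's outputs. Each node $\nu$ applies one of the two routines below and sends the result $H_\nu$ to its parent.

Both routines work in *rounds*. A round *halves* a batch $B$ of edges: it draws signs $x\in\{\pm1\}^B$, deletes the edges with $x_e=-1$, and roughly doubles the others. Below, $C_0$ is a large absolute constant.

**The resparsification.** The first routine draws independent signs and then slightly adjusts the surviving weights. The adjustment cancels the components of the error that have large variance. Each edge carries an *age*, initially $0$. Leverages are estimated within a factor $2$, and halves are rounded up.

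> **Algorithm 1: CALIBRATE**, with $N=C_0d/\varepsilon^2$, $s=\ell^6$ and $\zeta=\sqrt{d/N}/\ell$.
>
> While $|H|>N$:
> 1. Take the half of $H$ with the smallest estimated leverages with respect to $L_H+\gamma I$. Let $S$ be its largest subset of a common age.
> 2. Starting from $\gamma/m$, double $\gamma_S$ until the estimated leverages of $S$ with respect to $\widehat L=L_S+\gamma_SI$ sum to at most $6d$. Let $B$ be the half of $S$ with the smallest estimates, and let $\beta$ be twice the largest estimate in $B$.
> 3. For $e,f\in B$ define $\Pi_{ef}=\sqrt{w_ew_f}\,b_e^\top\widehat L^{-1}b_f$. Let $T=(\Pi\circ\Pi)/\beta$ and $P=I-(I-T)^s$.
> 4. Draw independent uniform signs $x$ on $B$. Compute $\tilde c_e$ within $\zeta$ of $c_e=\sum_{f\ne e}P_{ef}x_f$.
> 5. Set $w_e\leftarrow w_e(1+x_e)(1-\tilde c_e)$ on $B$. Add one to the age of every edge of $S$.

The second routine draws correlated signs and batches only edges of similar weight. The *class* of $e$ is $\lfloor\log_2(w_ea_e)\rfloor$.

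> **Algorithm 2: BALANCE**, with $K=C_0\varepsilon^{-2}\log^2(\ell/\varepsilon)$ and $\eta=K^{-2}\ell^{-13}$.
>
> Write $\widehat L(B)=L_B+\operatorname{tail}(L_B)I+\eta(L_H+\gamma I)$. Repeat:
> 1. *Peel* each class: let $B$ be the whole class, and while some edge of $B$ has leverage above $1/K$ with respect to $\widehat L(B)$, remove it from $B$ (it stays in $H$).
> 2. If every class peels to the empty set, return $H$.
> 3. Otherwise pick a nonempty $B$. Draw $x$ by applying Lemma 5 to the vectors $\sqrt{w_e}\,\widehat L(B)^{-1/2}b_e$, and set $w_e\leftarrow w_e(1+x_e)$ on $B$.

**Performance.** Our main result is the following.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$, $\gamma>0$ and $d\ge d_{\rm eff}(\gamma)$. Fix any graph and any merge tree. In each case below, with probability at least $1-\delta$, every $H_\nu$ is an $(\varepsilon,\gamma)$-sparsifier of $G_\nu$ and the stated bounds hold.*

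*(a) If $\varepsilon\le\ell^{-5}$ and the nodes run CALIBRATE, every $H_\nu$ has $O(d/\varepsilon^2)$ edges. Each merge takes time $d\varepsilon^{-4}\mathrm{poly}(\ell)$, and the total work is $m\varepsilon^{-2}\mathrm{poly}(\ell)$.*

*(b) If $d\ge\ell^3$ and the nodes run BALANCE, every $H_\nu$ has $O(d\varepsilon^{-2}\log^4(\ell/\varepsilon))$ edges, and the total work is polynomial.*

For $d\ge\ell^3$, the two cases together give $O(d\varepsilon^{-2}\log^4\ell)$ edges at every accuracy. On a balanced tree whose leaves hold at most $N$ edges, case (a) takes parallel time $d\varepsilon^{-4}\mathrm{poly}(\ell)$ and $O(\log m)$ rounds of communication. Reading a stream in blocks of $N$ edges gives the following.

**Corollary 1.** *For $\varepsilon\le\ell^{-5}$, an $\varepsilon$-spectral sparsifier of an insertion-only stream can be computed in one pass, with probability $1-\delta$, while storing $O(n/\varepsilon^2)$ edges.*

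**Discussion.** Theorem 1 of Calandriello et al. (2018) gives $O(d_{\rm eff}(\gamma)\log(n/\delta)/\varepsilon^2)$ edges on the same trees. Case (a) removes the logarithm and matches Proposition 1. Corollary 1 removes, in its range, the overhead in Theorem 1.1 of Cohen-Addad et al. (2025). Case (b) achieves a doubly logarithmic overhead for all trees, weights and ridge parameters. Recent algorithms for adaptive streams (Goranci et al., 2026) and turnstile streams (Lin et al., 2026) address harder input models and keep logarithmic factors.

The theorem has limitations. Unlike DiSRe, our routines need $d$ as an input and use it at every node. They are also slower, and the gains are asymptotic. We do not know whether $O(d/\varepsilon^2)$ edges suffice for constant $\varepsilon$.

We build on several known ideas.

- Halving is the basic step of mergeable summaries (Agarwal et al., 2013) and of sparsification by discrepancy (Reis & Rothvoss, 2020).
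- Adjusting weights after sampling is called calibration in survey statistics (Deville & Särndal, 1992).
- Bansal, Jiang & Meka (2023) suppress the top of a Gram spectrum in order to apply the inequality of Bandeira et al. (2023).
- Lemma 5 is a subgaussian form of the theorem of Marcus et al. (2015). Its resolvent with a variance reserve follows the algorithmic proofs of Ezeunala & Jiang (2026) and Kathuria (2026). Its randomization follows Bansal (2019).

The new difficulty is to control the sum of all rounds in a norm that is unknown when they are executed. In (a), the batches depend on earlier signs, so inequalities for independent sums do not apply directly. We compare the process with an independent one by chaining. In (b), each class has small error, but there can be many classes. We show that distant classes act on almost orthogonal subspaces (Lemma 6).

## 4 Downstream Guarantees

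The learning bounds of Calandriello et al. (2018, Section 4) use only Definition 1, so they apply to our sparsifiers. For example, Laplacian smoothing computes $\hat f=Q^{-1}y$ with $Q=\lambda L_G+I$. Take $\gamma=1/\lambda$ and $\tilde f=(\lambda L_H+I)^{-1}y$. Then $\lambda L_H+I=Q^{1/2}(I+Y)Q^{1/2}$ with $\|Y\|\le\varepsilon$, so
$$|Q^{1/2}(\tilde f-\hat f)|\le\frac{\varepsilon}{1-\varepsilon}\,|Q^{1/2}\hat f|.$$
In case (a), this accuracy is reached with messages of $O(d/\varepsilon^2)$ edges for any given $d\ge d_{\rm eff}(1/\lambda)$.

## A Common Tools

The letter $C$ denotes constants that do not depend on $C_0$. An event holds *w.h.p.* if it fails with probability at most $2^{-a\ell}$, where $a$ can be made as large as needed by enlarging the constants. All union bounds are over $2^{O(\ell)}$ events, so it suffices to treat one tree node $\nu$.

List the rounds executed at or below $\nu$ in an order consistent with the tree. For $e\in G_\nu$ put
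$$M=L_{G_\nu}+\gamma I,\qquad A_e=M^{-1/2}b_eb_e^\top M^{-1/2},\qquad r_e=\operatorname{Tr}A_e .$$
Then $\sum_eA_e\preceq I$, $\sum_er_e\le d$ and $A_e^2=r_eA_e$. Deleted edges have $w_e=0$. We must show that $Y=\sum_e(w_e-1)A_e$ ends with norm at most $\varepsilon$.

**Lemma 1.** *For $X\succeq0$ and $t>0$,*
$$\operatorname{Tr}X(X+tI)^{-1}\le2d+\frac{d\operatorname{tail}(X)}t,\qquad \operatorname{tail}(X)\le\frac{2\gamma}d\operatorname{Tr}(XM^{-1}).$$

*Proof.* For the first bound, separate the top $2d$ eigenvalues. For the second, note that $L_{G_\nu}$ has at most $2d$ eigenvalues above $\gamma$. The projection $R$ onto its other eigenvectors satisfies $R\preceq2\gamma M^{-1}$. Ky Fan's principle gives $d\operatorname{tail}(X)\le\operatorname{Tr}(RX)$. $\square$

Call a random vector $x$ *subgaussian* if $\mathbb Ee^{\langle\theta,x\rangle}\le e^{C|\theta|^2}$ for all $\theta$. Such a vector is centered.

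**Proposition 2** (van Handel, 2025). *A subgaussian $x$ can be coupled with a standard Gaussian vector $g$ so that $x=C\,\mathbb E[g\mid x]$.*

In both routines, the signs of a round are subgaussian given the past. We index all signs by $\alpha$, a pair (round, edge). A quantity is *predictable* if it is determined before the signs of its round are drawn.

**Lemma 2.** *Let $D_\alpha$ be predictable symmetric matrices of dimension $2^{O(\ell)}$, and fix $\sigma$. W.h.p., at every time at which $\|\sum D_\alpha^2\|\le\sigma^2$, we have $\|\sum x_\alpha D_\alpha\|\le C\sigma\sqrt\ell$.*

*Proof.* The function $\operatorname{Tr}\exp$ is convex, so Proposition 2 lets us replace the signs of one round by Gaussians. Lieb's inequality (see Tropp, 2012) then shows that $\operatorname{Tr}\exp(\lambda\sum x_\alpha D_\alpha-C\lambda^2\sum D_\alpha^2)$ is a supermartingale. Apply the maximal inequality with $\lambda=\pm\sqrt\ell/\sigma$. $\square$

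The same proof covers independent signs or Gaussians revealed one at a time. Rectangular coefficients are handled by symmetric dilation.

Say that $(e,i)$ is *reached* if $e$ undergoes and survives at least $i$ halvings. Throughout, $J=C\ell$ is a sufficiently large integer.

**Lemma 3.** *Let $D_{e,i}$, for $0\le i\le J$, be deterministic PSD matrices of norm at most $R$. W.h.p.,*
$$\Big\|\sum_{(e,i)\text{ reached}}D_{e,i}\Big\|\le2\Big\|\sum_{e,i}2^{-i}D_{e,i}\Big\|+CR\ell^3 .$$

*Proof.* Define
$$V_k=\sum_{e,i}\mathbf 1[(e,\min\{i,k\})\text{ reached}]\,2^{-(i-k)_+}D_{e,i},\qquad E_{e,k}=\sum_{i>k}2^{k-i}D_{e,i}.$$
Then $V_{k+1}\preceq V_k+\sum x_\alpha E_{e,k}$, where the sum runs over the $(k+1)$-th halvings that take place. Over the same terms, $\sum E_{e,k}^2\preceq RV_k$.

By Lemma 2, a w.h.p. bound $\|V_k\|\le z^2$ therefore gives $\|V_{k+1}\|\le(z+C\sqrt{R\ell})^2$ w.h.p. Iterate from the deterministic matrix $V_0$ to $V_J$, which is the sum to be bounded. $\square$

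## B Proof of Theorem 1(a)

### B.1 Comparison with independent sampling

For a symmetric matrix $D$, let $D\otimes D$ be the operator $X\mapsto\langle D,X\rangle D$ on symmetric matrices. Testing against the symmetric part of $y\chi_i^\top$ and summing over $i$ shows that
$$\sum D_k\otimes D_k\preceq\sum D'_k\otimes D'_k\quad\Longrightarrow\quad\sum D_k^2\preceq\sum (D_k')^2. \tag{1}$$

**Proposition 3** (Bandeira et al., 2023). *Let $D_k$ be fixed symmetric $n\times n$ matrices, $\sigma^2=\|\sum D_k^2\|$ and $v^2=\|\sum D_k\otimes D_k\|$. For independent standard Gaussians $g_k$,*
$$\mathbb E\Big\|\sum g_kD_k\Big\|\le C(\sigma+v\log^{3/2}n).$$

By Gaussian concentration, the $L_q$ norm of $\|\sum g_kD_k\|$ is at most $C(\sigma+v\ell^{3/2})$ for $q=O(\ell)$. The next lemma transfers such bounds to dependent processes. Its proof uses the truncated chaining of Talagrand (2021).

**Lemma 4.** *Let $\xi_e$ be independent Bernoulli$(p_e)$ variables. Let $y$ be a random vector on the same probability space with*
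$$\mathbb Ee^{\langle\theta,y\rangle}\le\exp\Big(C\sum_ep_e\theta_e^2\Big)\quad\text{whenever }\|\theta\|_\infty\le1. \tag{2}$$
*Let $\mathcal E$ be the event that $|y_e|\le4\xi_e$ for all $e$, and let $g$ be an independent standard Gaussian vector. For every seminorm $\mathcal N$ and every $q\ge2$,*
$$\|\mathbf 1_{\mathcal E}\,\mathcal N(y)\|_{L_q}\le C\|\mathcal N(\sqrt p\circ g)\|_{L_q}+C\|\mathcal N(\xi\circ g)\|_{L_q}.$$

*Proof.* By approximation, assume $\mathcal N(y)=\max_{t\in\mathcal T}\langle t,y\rangle$ for a finite symmetric set $\mathcal T\ni0$. Measure distances by $|t|_p^2=\sum p_et_e^2$, and let $\Gamma=\|\mathcal N(\sqrt p\circ g)\|_{L_q}$. Then $\sqrt q\operatorname{diam}\mathcal T\le C\Gamma$.

Put $q_i=2^iq$ for $i\ge0$. The majorizing measure theorem gives nested partitions of $\mathcal T$, going from the trivial one to singletons, with at most $e^{q_i}$ cells at level $i$ and
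$$\sum_i\sqrt{q_i}\,\Delta_i(t)\le C\Gamma\quad\text{for all }t.$$
Here $\Delta_i(t)$ is the diameter of the cell of $t$. Let $\pi_i(t)$ be a representative of that cell, with $\pi_0=0$.

For each coordinate $e$, let $i(t,e)$ be the first $i$ with $|\pi_{i+1}(t)_e-\pi_i(t)_e|>\Delta_i(t)/\sqrt{q_i}$. Set $t'_e=\pi_{i(t,e)}(t)_e$, or $t'_e=t_e$ if there is no such $i$. Let $t''=t-t'$.

The vector $t'$ is the sum of the links $(\pi_{i+1}(t)-\pi_i(t))\mathbf 1[i(t,\cdot)>i]$. The $i$-th link is determined by the cell at level $i+1$. Its sup norm is at most $\Delta_i/\sqrt{q_i}$ and its $|\cdot|_p$ norm is at most $\Delta_i$. By (2), its inner product with $y$ exceeds $a\sqrt{q_i}\Delta_i$ in absolute value with probability at most $2e^{(C-a)q_i}$. A union bound gives
$$\big\|\max_t|\langle t',y\rangle|\big\|_{L_q}\le C\Gamma. \tag{3}$$
For independent uniform signs $\epsilon$, the vector $\epsilon\circ\xi$ also satisfies (2), and hence (3).

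By Chebyshev's inequality, the coordinates with $i(t,e)=i$ have total $p$-mass at most $q_i$. Cauchy–Schwarz then gives $\sum_ep_e|t''_e|\le\sum_i\sqrt{q_i}\Delta_i(t)\le C\Gamma$. By symmetrization and contraction,
$$\Big\|\max_t\sum_e\xi_e|t''_e|\Big\|_{L_q}\le C\Gamma+4\big\|\max_t|\langle t'',\epsilon\circ\xi\rangle|\big\|_{L_q}\le C\Gamma+C\|\mathcal N(\xi\circ g)\|_{L_q}.$$
The last step uses $t''=t-t'$, the bound (3), and the domination of signs by Gaussians. On $\mathcal E$ we have $|\langle t'',y\rangle|\le4\sum_e\xi_e|t_e''|$. Adding (3) finishes the proof. $\square$

### B.2 Bounding the error

The size bound holds by construction. Let $\tau=d/N=\varepsilon^2/C_0\le\ell^{-10}/C_0$. We show that $\|Y\|\le C\sqrt\tau$ w.h.p., which is at most $\varepsilon$ for large $C_0$.

We have $0\preceq\Pi\preceq I$ and $\Pi_{ee}\le\beta$. The Schur product theorem gives $0\preceq T\preceq I$, and also $T_{ee}\le\beta$. Hence
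$$0\preceq P\preceq I,\qquad (P^2)_{ee}\le P_{ee}\le s\beta,\qquad (I-P)T(I-P)\preceq I/s. \tag{4}$$

**Step 1 (coarse control).** Let $\hat w_e(i)$ be the product of the factors $1+x_e$ that $e$ has received so far at ages below $i$, and let $\hat w_e=\hat w_e(J)$. Stop the process as soon as a numerical estimate misses its tolerance or one of the following fails:

1. all surviving edges have age below $J$;
2. all $|c_e|$ are at most $\kappa=C\ell^4\sqrt\tau$;
3. $\|\sum_e\hat w_e(i)A_e\|\le2$ and $\sum_e\hat w_e(i)r_e\le2d$ for all $i\le J$.

All sums below refer to the stopped process, which has at most $mJ$ rounds. Since $J(\kappa+\zeta)\le1/2$, at the start of each round $\hat w_e/2\le w_e\le2\hat w_e$. Thus $L_H\preceq4M$. By Lemma 1, $\operatorname{tail}(L_H)\le8\gamma$, and the leverages in line 1 sum to at most $10d$. Markov's inequality and $|S|\ge N/(2J)$ now give, for a constant $C_1$,
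$$\hat w_er_e\le C_1\tau\quad(e\in S),\qquad\beta\le C\ell\tau. \tag{5}$$

Let $\widehat A_t=M^{-1/2}\widehat LM^{-1/2}$ in round $t$. Sets $S$ of the same age are disjoint, and $\gamma_S\le\gamma/m+2\operatorname{tail}(L_S)$ by Lemma 1. Condition 3 and Lemma 1 therefore give
$$\widehat A_t\preceq CI,\qquad\sum_t\widehat A_t\preceq C\ell I. \tag{6}$$

Apply Lemma 3 to $D_{e,i}=4^iA_e^2\,\mathbf 1[2^ir_e\le C_1\tau]$, and also to their traces. W.h.p., summing over all halvings,
$$\sum\hat w_e^2A_e^2\preceq C\tau I,\qquad\sum\hat w_e^2r_e^2\le C\tau d. \tag{7}$$

We claim that w.h.p. the process is never stopped. The numerical estimates are treated in Section B.3. A round deletes at least a quarter of $S$ in expectation, so the expected number of edges that survive to age $i$ is at most $(3/4)^im$. This gives condition 1. Condition 2 follows from (4), (5) and Hoeffding's inequality. Condition 3 follows from (7) and Lemma 2, because $C\sqrt{\tau\ell}\le1$.

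**Step 2 (linearization).** The relative change of $w_e$ in a round is
$$((I-P)x)_e+x_e(P_{ee}-c_e)+(1+x_e)(c_e-\tilde c_e).$$
By (6), the last term contributes at most $C\zeta\ell=C\sqrt\tau$ to $\|Y\|$.

For the middle term, order $B$ and split $P_{ee}-c_e$ into $P_{ee}-\sum_{f<e}P_{ef}x_f$ and $-\sum_{f>e}P_{ef}x_f$. Both pieces are $O(\kappa)$ w.h.p. The first is predictable when the signs of each round are revealed in increasing order, and the second when they are revealed in decreasing order. By Lemma 2 and (7), each contributes at most $C\kappa\sqrt{\tau\ell}\le C\sqrt\tau$.

It remains to bound
$$Z=\sum_t\sum_{f\in B_t}x_fZ_{t,f},\qquad Z_{t,f}=\sum_{e\in B_t}(I-P)_{ef}\,w_eA_e .$$
Let $J_e\ge0$ be the least integer with $2^{J_e}r_e>C_1\tau$. By (5), edge $e$ is halved at most $J_e$ times, so we may ignore edges with $J_e=0$. The others satisfy $2^{J_e}r_e\le2C_1\tau$. Define the deterministic operator
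$$\Sigma=\sum_e2^{J_e}A_e\otimes A_e,\qquad\text{and note that}\qquad\sum_e2^{J_e}A_e^2\preceq C\tau I. \tag{8}$$
Let $\mathcal Q$ be the spectral projection of $\Sigma$ onto its eigenvalues above $\lambda=\tau/\ell^3$. We bound $\mathcal QZ$ and $(I-\mathcal Q)Z$ separately.

**Step 3 (directions of large variance).** Fix a round and a symmetric matrix $X$. Put
$$u_e=\sqrt{w_e}\,\widehat L^{-1/2}b_e,\qquad X'=\widehat L^{1/2}M^{-1/2}XM^{-1/2}\widehat L^{1/2}.$$
Then $\langle w_eA_e,X\rangle=\langle u_eu_e^\top,X'\rangle$, and the matrices $u_eu_e^\top$ have Gram matrix $\beta T$. By (4),
$$\sum_f\langle Z_{t,f},X\rangle^2\le\frac\beta s\|X'\|_F^2\le\frac\beta s\|\widehat A_t\|\operatorname{Tr}(X\widehat A_tX).$$
Summing with (5) and (6) gives $\sum Z_{t,f}\otimes Z_{t,f}\preceq(C\lambda/\ell)I$. Since $\lambda\mathcal Q\preceq\Sigma$, we get
$$\sum\mathcal QZ_{t,f}\otimes\mathcal QZ_{t,f}\preceq(C/\ell)\Sigma.$$
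By (1) and (8), $\sum(\mathcal QZ_{t,f})^2\preceq(C\tau/\ell)I$. Lemma 2 yields $\|\mathcal QZ\|\le C\sqrt\tau$ w.h.p.

**Step 4 (directions of small variance).** Draw in advance an independent sequence of signs for each edge, to be used in its successive halvings. Fix $k\ge1$ and consider the edges with $J_e\ge k$. Let $p_e=2^{k-J_e}$, and let $\xi_e$ indicate that the first $J_e-k$ signs of $e$ are all $+1$. The $\xi_e$ are independent Bernoulli$(p_e)$ variables.

Let $y_e=p_ew_e((I-P)x)_e$, evaluated at halving number $J_e-k+1$ of $e$. Put $y_e=0$ if that halving does not occur. If it occurs, then $\xi_e=1$ and $p_ew_e\le2$. So the event $\mathcal E$ of Lemma 4 holds unless the process is stopped.

Since $\|I-P\|\le1$, conditioning round by round gives
$$\mathbb E\exp\Big(2\langle\theta,y\rangle-8\sum_e\xi_e\theta_e^2\Big)\le1.$$
By Cauchy–Schwarz, $\mathbb Ee^{\langle\theta,y\rangle}\le(\mathbb Ee^{8\sum\xi_e\theta_e^2})^{1/2}$, which implies (2).

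Put $D_e=(I-\mathcal Q)A_e/p_e$. The halvings under consideration contribute $\sum_ey_eD_e$ to $(I-\mathcal Q)Z$. We apply Lemma 4 with $\mathcal N(y)=\|\sum y_eD_e\|$ and $q=C\ell$.

The operator $\sum p_eD_e\otimes D_e$ is dominated both by $2^{-k}\Sigma$ and by $2^{-k}\lambda I$. So the Gaussian matrix in $\mathcal N(\sqrt p\circ g)$ has parameters
$$\sigma^2\le C2^{-k}\tau,\qquad v^2\le2^{-k}\lambda. \tag{9}$$

Given $\xi$, the parameters for $\mathcal N(\xi\circ g)$ are $\|\sum\xi_eD_e^2\|$ and $\|\sum\xi_eD_e\otimes D_e\|$. These are norms of independent PSD sums whose means obey (9). Their terms have norm at most $\|D_e\|_F^2\le C4^{-k}\tau^2$. As $\tau^2\ell\le\lambda$, the matrix Chernoff bound (Tropp, 2012) shows that their $L_q$ norms also obey (9), up to a constant.

Proposition 3, Lemma 4 and Markov's inequality now give, w.h.p.,
$$\mathcal N(y)\le C2^{-k/2}\big(\sqrt\tau+\sqrt\lambda\,\ell^{3/2}\big)\le C2^{-k/2}\sqrt\tau .$$
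Only values of $k$ with $0\le J_e-k<J$ for some $e$ contribute, and there are at most $mJ$ of them. Summing over $k$ gives $\|(I-\mathcal Q)Z\|\le C\sqrt\tau$. Hence $\|Y\|\le C\sqrt\tau$.

### B.3 Time complexity bound

We may assume $N<m$. Leverages are estimated w.h.p. from $O(\ell)$ linear solves (Spielman & Srivastava, 2011). Each solve is nearly linear in the number of edges involved (Koutis et al., 2011), since isolated nodes can be ignored.

To apply $T$ to a vector $z$, we use the identity
$$\beta Tz=\mathbb E\big[(\Pi g)\circ\Pi(z\circ g)\big],\qquad g\text{ standard Gaussian}.$$
Each sample costs two solves. We compute $(I-T)^sx$ in $s$ steps, averaging $k$ fresh samples at each step.

The noise from a step with input $z$ enters coordinate $e$ of a later iterate through its inner product with the $e$-th row $a$ of a power of $I-T$. This inner product is an average of $k$ centered Gaussian quadratic forms with matrix $\Pi\operatorname{diag}(a)\Pi\operatorname{diag}(z)/\beta$. Moreover,
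$$\|\Pi\operatorname{diag}(a)\Pi\|_F^2\le\beta\,a^\top Ta\le\beta T_{ee}\le\beta^2 .$$
By the Hanson–Wright inequality, for $k\ge\ell$ the inner product is at most $C\|z\|_\infty\sqrt{\ell/k}$ w.h.p. The exact iterates have sup norm at most $C\sqrt\ell$ w.h.p., by Hoeffding's inequality.

By induction over the steps, $k=C(s\ell/\zeta)^2=\varepsilon^{-2}\mathrm{poly}(\ell)$ samples give $Px$ within $\zeta/3$ in each coordinate. Because $I-T$ is a contraction, solves of inverse polynomial accuracy suffice.

For fresh signs $x'$, the variable $x'_e(Px')_e$ has mean $P_{ee}$ and subgaussian variance at most $s\beta\le C\ell^7\tau$. Averaging $\mathrm{poly}(\ell)$ computed copies gives $P_{ee}$ within $2\zeta/3$. This yields $c_e=(Px)_e-P_{ee}x_e$ within $\zeta$.

A round thus costs $|H|\varepsilon^{-2}\mathrm{poly}(\ell)$. We have $|H|\le2J|S|$, and each edge belongs to at most $J$ sets $S$. A merge involves at most $2N$ edges and the whole tree involves $m$, which gives both time bounds. $\square$

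## C Proof of Theorem 1(b)

### C.1 Subgaussian balanced signs

**Proposition 4** (Bansal & Garg, 2017; Bansal, 2019). *For a subspace $V\subseteq\mathbb R^f$ of dimension at least $f/2$, one can find in polynomial time a nonzero PSD matrix $U$ with range in $V$ and $U\preceq C\operatorname{diag}(U)$.*

**Lemma 5.** *Let $\sum_{i=1}^ku_iu_i^\top\preceq I$ and $|u_i|^2\le\tau\le1$. In polynomial time one can sample a subgaussian $x\in\{\pm1\}^k$ that always satisfies $\|\sum x_iu_iu_i^\top\|\le C\sqrt\tau$.*

*Proof.* The notation of this proof is local. If $\tau\le k^{-2}$, independent signs work. Vectors with $|u_i|^2\le\tau/k$ can also be signed independently, at total cost $\tau$. So assume $|u_i|^2\ge k^{-3}$ and work in the span of the $u_i$. Below, "poly" means polynomial in $k$.

**Step 1 (the potential).** Let $c=2^{14}$ and $\rho=(32c\tau)^{-1/2}$. Define
$$D_i=\rho\,(u_iu_i^\top\oplus u_iu_i^\top),\qquad D_i'=\rho\,(u_iu_i^\top\oplus-u_iu_i^\top).$$
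A state consists of $x\in[-1,1]^k$, an active set $F$, and $y\in\mathbb R^F$. Put
$$X=\Big(I-\sum_ix_iD_i'-\sum_{i\in F}y_iD_i\Big)^{-1},\quad a_i=\operatorname{Tr}XD_i,\quad\psi_i=c(2-x_i^2),\quad s_i=y_i-\psi_ia_i .$$
The state is *feasible* if $X\succ0$ and $s_i>0$ for all $i\in F$. Feasibility implies $\|\sum x_iu_iu_i^\top\|\le1/\rho$. The potential is
$$\Psi=\operatorname{Tr}X+\sum_{i\in F}1/s_i .$$

Start with all indices active, $x=0$ and $y_i=1/(2\rho)$. Then $0\prec X\preceq2I$ and $s_i\ge1/(4\rho)$, so the initial value $\Psi_0$ is at most poly. While $\Psi\le\Psi_0+1$, we have $(1+\rho)^{-1}I\preceq X\preceq\mathrm{poly}\cdot I$ and $s_i\ge1/\mathrm{poly}$. In a neighborhood of radius $1/\mathrm{poly}$, feasibility therefore persists and the first three derivatives of $\Psi$ are at most poly.

Let $p_i=s_i^{-2}$ and $P=X(I+\sum_{i\in F}\psi_ip_iD_i)X$. Then $\partial\Psi/\partial y_j=\operatorname{Tr}PD_j-p_j$. Fix a small step size $\iota=1/\mathrm{poly}\le1/k$. We make the following moves whenever possible.

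- If $|x_i|\ge1-\iota$, deactivate $i$.
- If $y_i\ge2$, round $x_i$ to $\pm1$ without bias and deactivate $i$.
- If neither applies and $\operatorname{Tr}PD_j>2p_j$, decrease $y_j$ by a suitable $1/\mathrm{poly}$.

The first two moves can only decrease $X$, so they preserve feasibility and do not increase $\Psi$. The third lowers $\Psi$ by $1/\mathrm{poly}$, because $p_j\ge1/4$. When no move applies,
$$\psi_ia_i<2\quad\text{and}\quad\operatorname{Tr}PD_i\le2p_i\qquad(i\in F). \tag{10}$$

**Step 2 (many good directions).** Assume (10) and $f=|F|\ge8$. Move $(x,y)$ along a line with direction $(h,z)\in\mathbb R^F\times\mathbb R^F$, and let $Z=\sum_i(h_iD_i'+z_iD_i)$. Then $\dot a_i=\operatorname{Tr}(XZXD_i)$. Impose the $f$ linear constraints $\dot s_i=0$, that is,
$$z_i=-2cx_ia_ih_i+\psi_i\dot a_i. \tag{11}$$
Write $\|h\|_*^2=\sum p_ia_ih_i^2$. Under (11), differentiating twice gives
$$\tfrac12\ddot\Psi=\operatorname{Tr}(PZXZ)-2c\sum_ip_ix_ih_i\dot a_i-c\|h\|_*^2. \tag{12}$$

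Consider the PSD quadratic form in $(h,z)$
$$Q=\operatorname{Tr}(PZXZ)+c\sum_ip_i\dot a_i^2/a_i .$$
We bound its diagonal by taking $Z=D_j$ or $Z=D_j'$. As $X$ and $P$ are block diagonal, the first term is at most $\operatorname{Tr}(PD_j)\,a_j\le2p_ja_j$. Also $|\dot a_i|\le\operatorname{Tr}(XD_jXD_i)\le a_ia_j$. So the second term is at most
$$a_j\sum_icp_i\operatorname{Tr}(XD_jXD_i)\le a_j\operatorname{Tr}PD_j\le2p_ja_j .$$
Thus $Q$ has trace at most $8f$ relative to $\|h\|_*^2+\|z\|_*^2$. After at most $f/4$ further linear constraints, $Q\le32(\|h\|_*^2+\|z\|_*^2)$.

By (10) and (11), $\|z\|_*^2\le32\|h\|_*^2+8Q/c$. Hence $\|z\|_*^2\le65\|h\|_*^2$ and $Q\le2112\|h\|_*^2$. Cauchy–Schwarz in (12) gives
$$\tfrac12\ddot\Psi\le(2112+92\sqrt c-c)\|h\|_*^2\le0 .$$

Finally impose $\dot\Psi=0$ and $\langle h,x\rangle=0$. The remaining space has dimension at least $2f-f-f/4-2\ge f/2$. On it, $z$ is a linear function of $h$ with $|z|\le\mathrm{poly}\cdot|h|$. Let $V$ be its projection to the $h$ coordinates, which has the same dimension.

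**Step 3 (the walk).** Take $U$ from Proposition 4. Choose a unit eigenvector $h$ of $U$ with probability proportional to its eigenvalue, and move by $\pm\iota(h,z)$ with a uniform sign.

Each such step increases $|x|^2$ by $\iota^2$, so there are at most $k/\iota^2$ of them. Each increases $\Psi$ by at most $\mathrm{poly}\cdot\iota^3$. For small $\iota$, the potential stays below $\Psi_0+1$, and the total number of moves is polynomial.

When $|F|<8$, round the active coordinates without bias, one at a time. Then round all other coordinates to the nearest sign and multiply $x$ by a uniform sign. The final discrepancy is at most $1/\rho+14\tau+\iota\le C\sqrt\tau$.

**Step 4 (subgaussianity).** Before the rounding to the nearest sign, every increment $\Delta$ of $x$ is conditionally centered. It satisfies $\|\Delta\|_1\le2$ and $\mathbb E\Delta\Delta^\top\preceq C\operatorname{diag}(\mathbb E\Delta\Delta^\top)$.

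Let $C_2=16C$ and suppose $\|\theta\|_\infty\le c_2$, a small constant. The increment of $\langle\theta,x\rangle+C_2\sum\theta_i^2(1-x_i^2)$ equals $\omega-C_2v$, where
$$\omega=\sum_i\theta_i(1-2C_2\theta_ix_i)\Delta_i,\qquad v=\sum_i\theta_i^2\Delta_i^2 .$$
We have $\mathbb E\omega=0$, $\mathbb E\omega^2\le4C\,\mathbb Ev$, $|\omega|\le1$ and $C_2v\le1/4$. Using $e^t\le1+t+t^2$ for $t\le1$,
$$\mathbb Ee^{\omega-C_2v}\le1-(C_2/2-8C)\,\mathbb Ev=1.$$
Therefore $\mathbb Ee^{\langle\theta,x\rangle}\le e^{C_2|\theta|^2}$. Coordinates with $|\theta_i|>c_2$ are handled by $\theta_ix_i\le\theta_i^2/c_2$.

The last rounding moves $x$ by Euclidean distance at most $1$. After the global sign, the moment generating function is at most $\frac12\mathbb E\cosh(2\langle\theta,x\rangle)+\frac12\cosh(2|\theta|)\le e^{C|\theta|^2}$. $\square$

### C.2 Separating the weight classes

**Proposition 5** (Schild et al., 2018, Theorem 1.5). *In any weighted graph on $n$ nodes with Laplacian $L$, the matrix $(|b_e^\top L^+b_f|)_{e,f}$ has norm $O(\log^2n)$.*

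**Lemma 6.** *Let $M=L+\gamma I$ for any Laplacian $L$ on the $n$ nodes. Let $E$ be a set of node pairs, $\mathcal U=\operatorname{span}\{M^{-1/2}\partial_e:e\in E\}$ and $\theta\in(0,1/2)$. There are orthogonal projections $P_j$, $j\in\mathbb Z$, with ranges in $\mathcal U$, such that*

1. *$\sum_jP_j\preceq C\log(\ell/\theta)\,I$;*
2. *$|(I-P_j)v|^2\le\theta$ whenever $v=\sqrt\omega\,M^{-1/2}\partial_e$ with $e\in E$, $2^j\le\omega<2^{j+1}$ and $|v|\le1$.*

*Proof.* Let $R_e=\partial_e^\top M^{-1}\partial_e$, $u_e=M^{-1/2}\partial_e/\sqrt{R_e}$ and $i(e)=\lfloor\log_2(1/R_e)\rfloor$. Put $h=C\log(\ell/\theta)$. We first find PSD operators $Q_i$ on $\mathcal U$ that sum to the identity and satisfy
$$\sum_{|i-i(e)|>h}u_e^\top Q_iu_e\le\theta/2\qquad\text{for all }e\in E. \tag{13}$$
By the minimax theorem, it suffices to achieve (13) on average under each strictly positive probability vector $p$ on $E$.

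Let $\rho_i=\sum_{i(e)=i}p_eu_eu_e^\top$ and $\rho=\sum_i\rho_i$. We use the measurement of Beigi & Tomamichel (2023),
$$Q_i=\int_0^\infty(tI+\rho)^{-1}\rho_i(tI+\rho)^{-1}\,dt,$$
whose operators sum to the identity on $\mathcal U$. The average of the left side of (13) equals
$$\int_0^\infty\sum_{|i(e)-i(f)|>h}(\Pi^t_{ef})^2\,dt,\qquad\Pi^t_{ef}=\sqrt{p_ep_f}\,u_e^\top(tI+\rho)^{-1}u_f .$$

Form a graph from that of $L$ as follows. Join every node to a new ground node with weight $\gamma$, and add each $e\in E$ with weight $p_e/(tR_e)$. Then $\Pi^t$ is a principal submatrix of the matrix $(b_e^\top L^+b_f)$ of this new graph.

By the maximum principle, a unit current across $e$ creates no potential difference larger than the effective resistance of $e$. That resistance is at most $R_e$. By symmetry in $e$ and $f$, when $|i(e)-i(f)|>h$,
$$|\Pi^t_{ef}|\le\frac{\sqrt{p_ep_f}}t\cdot\frac{\min\{R_e,R_f\}}{\sqrt{R_eR_f}}\le\frac{2^{-h/2}\sqrt{p_ep_f}}t .$$
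Use this bound on one factor of $(\Pi^t_{ef})^2$ and Proposition 5 on the other. The integrand is then at most $C2^{-h/2}\ell^2/t$. It is also at most $\min\{n,t^{-2}\}$. Splitting the integral at $\theta/(8n)$ and $8/\theta$ bounds it by
$$\theta/4+C2^{-h/2}\ell^2\log(64n/\theta^2)\le\theta/2,$$
which proves (13).

Let $\widetilde P_j=\sum_{|i-j|\le2h}Q_i$, and let $P_j$ be its spectral projection onto $[1/2,1]$. Then $P_j\preceq2\widetilde P_j$, which gives claim 1.

Claim 2 is trivial if $|v|^2<\theta$. Otherwise $\theta\le\omega R_e\le1$, so $|j-i(e)|\le h$. The claim then follows from (13) and $I-P_j\preceq2(I-\widetilde P_j)$. $\square$

### C.3 Bounding the error

Let $W=\log(K\ell)$ and $\theta=\eta/(4K)$. Take the deterministic projections $P_j$ of Lemma 6 for $M=L_{G_\nu}+\gamma I$ and the edges of $G_\nu$. They satisfy $\sum_jP_j\preceq CWI$. Write $P_j^\perp=I-P_j$.

For a halving $\alpha$ of edge $e$, let $v_\alpha=\sqrt{w_e}M^{-1/2}b_e$. Let $Y_{t,j}$ be the sum of $x_\alpha v_\alpha v_\alpha^\top$ over the rounds up to $t$ whose class is below $j$, where $j=\infty$ is allowed.

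Stop the process once an edge has survived $J$ halvings, or once $\|Y_{t,j}\|>1$ or $|\operatorname{Tr}Y_{t,j}|>d$ for some $j$. The first event has probability at most $m2^{-J}$. Only $O(m^2J^2)$ pairs $(t,j)$ matter. It therefore suffices to prove, for each fixed pair in the stopped process, that w.h.p.
$$\|Y_{t,j}\|\le CW/\sqrt K\le\varepsilon,\qquad|\operatorname{Tr}Y_{t,j}|\le d. \tag{14}$$
Sums over $\alpha$ below run over the terms of this $Y_{t,j}$.

**Step 1 (the budget of a class).** For each class $i$, the matrix $\sum_eA_e+Y_{t,i}$ is the normalized Laplacian obtained by freezing every edge as soon as its class is at least $i$. Before stopping, it has norm at most $2$ and trace at most $2d$.

An edge is halved at most once in each class. Write $E_B=L_B+\operatorname{tail}(L_B)I$. Lemma 1 then gives
$$\sum_{B\text{ of class }i}E_B\preceq2M+4\gamma I\preceq6M. \tag{15}$$
Likewise $L_H\preceq2M$ and $\operatorname{tail}(L_H)\le4\gamma$. Hence $\widehat L(B)\preceq7M$ and $|v_\alpha|^2\le7/K$.

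Apply Lemma 3 to $2^iA_e$ and to $4^ir_e^2$, both restricted to $2^ir_e\le7/K$. Since $d\ge\ell^3$, w.h.p.
$$\sum v_\alpha v_\alpha^\top\preceq C\ell^3I,\qquad\sum|v_\alpha|^4\le Cd/K. \tag{16}$$
By Lemma 2, $|\operatorname{Tr}Y_{t,j}|\le C\sqrt{d\ell/K}\le d$.

**Step 2 (the main term).** For a halving $\alpha$ of $e$ in a batch $B$ of class $i$, define the predictable vectors
$$q_\alpha=\sqrt{w_e}\,M^{-1/2}E_B\widehat L(B)^{-1}b_e,\qquad p_\alpha=P_iq_\alpha,\qquad z_\alpha=v_\alpha-p_\alpha .$$
Dropping the index $\alpha$, we have
$$vv^\top=pp^\top+vz^\top+zv^\top-zz^\top. \tag{17}$$

Since $E_B\widehat L(B)^{-1}E_B\preceq E_B$, we have $\sum_Bqq^\top\preceq M^{-1/2}E_BM^{-1/2}$. In the same way, Lemma 5 gives
$$\pm\sum_Bx\,qq^\top\preceq CK^{-1/2}M^{-1/2}E_BM^{-1/2}.$$
Sum within each class using (15), and then over the classes. This gives
$$\sum pp^\top\preceq CWI,\qquad\Big\|\sum x\,pp^\top\Big\|\le CW/\sqrt K. \tag{18}$$

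**Step 3 (the residuals).** Let $A=L_H+\gamma I\preceq3M$. Then
$$v-q=\sqrt{w_e}\,M^{-1/2}\,\eta A\,\widehat L(B)^{-1}b_e .$$
As $\eta A\preceq\widehat L(B)$, we get $|v-q|^2\le3\eta/K$. Now $z=P_i^\perp v+P_i(v-q)$, so Lemma 6 gives $|z|^2\le\eta$. We claim that w.h.p.
$$\sum vv^\top+\sum zz^\top\preceq\Lambda I,\qquad\sum|v|^2zz^\top\preceq\sigma^2I, \tag{19}$$
where $\Lambda=C\ell^3$ and $\sigma^2=CW/K$.

The first bound follows from (16) and (18). For the second, the parts $P_i(v-q)$ contribute at most $CW/K$ by (15). For the parts $P_i^\perp v$, apply Lemma 3 to
$$D_{e,k}=4^kr_e\,P_i^\perp A_eP_i^\perp\,\mathbf 1[2^kr_e\le7/K],$$
where $i$ is the class of the weight $2^ka_e$. These matrices have norm at most $\theta$. Since $P_i^\perp A_eP_i^\perp\preceq2A_e+2P_iA_eP_i$, we have $\sum2^{-k}D_{e,k}\preceq(CW/K)I$. This proves (19).

Lemma 2 now gives $\|\sum x\,zz^\top\|\le C\sqrt{\eta\Lambda\ell}\le C/K$.

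**Step 4 (the cross term).** We show that $\|\sum x\,vz^\top\|\le C\sigma$ w.h.p. By a further predictable stopping, we may assume that (19) always holds.

Couple the signs of each round with a Gaussian vector by Proposition 2, using fresh randomness. Each Gaussian vector is standard given the past. Moreover, $\sum x\,vz^\top$ is a constant times the conditional expectation of $Z=\sum g_\alpha v_\alpha z_\alpha^\top$ given the run of the algorithm.

Reveal the $g_\alpha$ one at a time. Let $Z_{<\alpha}$ be the partial sum before $\alpha$, and put $y_\alpha=Z_{<\alpha}^\top v_\alpha$. Then
$$Z^\top Z=\sum g_\alpha^2|v_\alpha|^2z_\alpha z_\alpha^\top+\sum g_\alpha(y_\alpha z_\alpha^\top+z_\alpha y_\alpha^\top). \tag{20}$$
For $0\preceq D\preceq I/4$ we have $\log\mathbb Ee^{g^2D}\preceq2D$. The supermartingale argument of Lemma 2 therefore bounds the first sum by $2\sigma^2+C\eta\ell$ w.h.p.

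The second sum needs two estimates, both valid w.h.p.

- Each $v_\alpha$ has norm at most $1$ and points in one of $m$ fixed directions. Lemma 2, applied for each direction, gives $|y_\alpha|^2\le C\eta\Lambda\ell$ for all $\alpha$.
- The matrix with rows $y_\alpha^\top$ is the product of three matrices: the strictly lower triangular part of $(\langle v_\alpha,v_{\alpha'}\rangle)$, the matrix $\operatorname{diag}(g)$, and the matrix with rows $z_\alpha^\top$. Triangular truncation in dimension at most $mJ$ increases norms by a factor of at most $C\ell$, and $\max|g_\alpha|\le C\sqrt\ell$. Hence $\|\sum y_\alpha y_\alpha^\top\|\le C\ell^3\Lambda^3$.

We have $(yz^\top+zy^\top)^2\preceq2|z|^2yy^\top+2|y|^2zz^\top$. So Lemma 2 bounds the second sum in (20) by $C\sqrt{\eta\Lambda^3}\,\ell^2\le C/K$. Thus $\|Z\|\le C\sigma$ w.h.p.

Since $\mathbb E\|Z\|_F^2\le n\sigma^2$, Cauchy–Schwarz gives $\mathbb E(\|Z\|-C\sigma)_+\le\sigma2^{-a\ell}$, with $a$ as large as needed. Jensen's inequality transfers this bound to the conditional expectation. Markov's inequality then gives $\|\sum x\,vz^\top\|\le C\sigma$ w.h.p.

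Combining Steps 2–4 through (17) proves (14).

### C.4 Space complexity bound

Let $H=H_\nu$ and $A=L_H+\gamma I$. By (14) and Lemma 1, $\operatorname{tail}(L_H)\le4\gamma$ and $\operatorname{Tr}L_HA^{-1}\le6d$. Every class $S$ of $H$ peels to the empty set.

We insert the edges of $S$ in reverse peeling order and track a log-determinant, as in Cohen, Musco & Pachocki (2016). Define
$$\Phi(X,t)=\log\det(X+tI+\eta A)-\log\det(tI+\eta A).$$
Inserting an edge increases the log-determinant by at least its leverage after insertion. So if the inserted edge completes a set $B$, it increases $\Phi(\cdot,t)$ by at least $1/K$ for every $0\le t\le\operatorname{tail}(L_B)$.

**Light classes** ($2^{j+2}\le\eta\gamma/K$). All leverages are at most $1/K$, so no edge can be peeled. These classes are therefore empty.

**Heavy classes** ($2^j\ge\gamma$). We have
$$\operatorname{Tr}L_HA^{-1}=\sum_i\big(1-\gamma(A^{-1})_{ii}\big),$$
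and every term is nonnegative. If node $i$ meets an edge of weight at least $\gamma$, comparison with that single edge shows that its term is at least $1/3$. So heavy edges touch at most $18d$ nodes.

Apply Lemma 6 to $A$ and the heavy edges. The resulting projections satisfy $\sum_j\operatorname{rank}P_j\le CWd$. For the class $S$ with index $j$, the matrix $F=A^{-1/2}L_SA^{-1/2}\preceq I$ satisfies $F\preceq2P_j+2P_j^\perp FP_j^\perp$. Therefore
$$\frac{|S|}K\le\log\det(I+F/\eta)\le\operatorname{rank}(P_j)\log(1+2/\eta)+\frac{2\theta|S|}\eta .$$
The last term equals $|S|/(2K)$. Summing over $j$, the heavy classes hold at most $CKdW^2$ edges.

**Middle classes.** There are $O(W)$ remaining classes. For $t\ge\operatorname{tail}(X)$, put $D=tI+\eta A\succeq(t+\eta\gamma)I$. By Lemma 1,
$$-\frac{\partial\Phi}{\partial t}=\operatorname{Tr}\big(D^{-1}-(X+D)^{-1}\big)\le\frac{\operatorname{Tr}X(X+D)^{-1}}{t+\eta\gamma}\le\frac{3d}{t+\eta\gamma}.$$
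Before each insertion, raise $t$ to the tail of the set about to be completed. Tails are monotone and at most $4\gamma$, so
$$|S|/K\le\Phi(L_S,\operatorname{tail}(L_S))+3d\log(1+4/\eta).$$
At $t=\operatorname{tail}(L_S)$, the $i$-th largest eigenvalue of $D^{-1/2}L_SD^{-1/2}$ is at most $\min\{1/\eta,\ \lambda_i(L_S)/(t+\eta\gamma)\}$. The first term is thus at most $2d\log(1+1/\eta)+d$. Each middle class has at most $CKdW$ edges.

Altogether,
$$|H_\nu|\le CKdW^2=O\big(d\,\varepsilon^{-2}\log^4(\ell/\varepsilon)\big).$$
There are at most $mJ$ rounds, each of polynomial cost. This completes the proof of Theorem 1. $\square$
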